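\documentclass[a4paper,10pt,onecolumn]{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A Round-Robin Protocol without the Degree Penalty\\
for Distributed Estimation with $H_\infty$ Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper concerns networks of continuous time observers in which a node
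communicates with at most one neighbour at each sampling instant. For every
directed graph and every stable design with continuous communication, we
construct a Round-Robin protocol with constant gains which reproduces the
design, and its $H_\infty$ consensus level, to a prescribed accuracy. A
sampling period $\kappa/(gd)$ is sufficient. Here $d$ is the largest degree,
$g$ bounds the coupling gains and the local dynamics per link, and $\kappa$
depends only on the accuracy and on one weighted $H_\infty$ norm of the
design. For a class of strictly dissipative designs on undirected graphs, this
norm is bounded in terms of the dissipation margin and the conditioning of the
storage function alone. The order $1/(gd)$ is needed, already for scalar
plants, when all neighbours are sampled and held simultaneously. The protocol
sends two vectors per message, and its polling order comes from the solution
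of the Kadison--Singer problem. The absolute constants are large.
\end{abstract}

\section{Introduction}

In a distributed observer, sensors which cannot track a plant on their own do
so by comparing their estimates with those of their neighbours. There are well
developed methods for designing such observers when the comparison is made
continuously, including methods which guarantee an $H_\infty$ level of
consensus between the estimates~\cite{OS,U,KSC}. A digital receiver, however,
usually serves one link at a time.

Ugrinovskii and Fridman~\cite{UF} addressed this constraint with a Round-Robin
protocol. Every $h$ units of time, node $i$ polls the next of its $p_i$
neighbours and holds the sample until the same neighbour is polled again. They
obtained sufficient LMI conditions for $H_\infty$ consensus with constant
gains, in which the protocol appears as a delay $p_ih$. A similar dependence
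on the number of links is found in the hybrid and the time-delay theories of
Round-Robin scheduling~\cite{NT,TNT,LFH}. These theories ask for a whole
polling cycle, rather than one sampling period, to be short relative to the
dynamics. We call the resulting loss of a factor $p_i$ the degree penalty.

The objective of this paper is to decide whether this penalty is inherent in
cyclic polling. We show that it is not, provided the polling order is treated
as a design variable and the samples are processed differently.

Two known approaches give related savings. Averaging along random matchings
can keep pace with synchronous averaging~\cite{GM,BGPS}, but these guarantees
are probabilistic and the links are not served cyclically. For deterministic
periodic gossip~\cite{YAM} we know of no such comparison on general graphs.
Spectral sparsification~\cite{BSS} preserves performance measures of consensus
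networks~\cite{SM} with a bounded \emph{average} degree, but it need not
relieve the busiest node: no link of a star can be removed.

The first contribution of the paper is a schedule which sparsifies the graph
in space and time together. Each link is used exactly once per cycle, and a
cycle has fewer than $16d$ slots, where $d$ is the largest degree. The
construction rests on the theorem of Marcus, Spielman and
Srivastava~\cite{MSS}, in the form given by Kyng, Luh and Song~\cite{KLS}. The
second contribution is a protocol for this schedule. A node keeps an old
average of each neighbour's estimate and corrects it using only its most
recent polls. This adapts the control variates of stochastic
optimization~\cite{JZ}.

Our main result, Theorem~\ref{T1}, applies to every directed graph and every
stable design with continuous communication. Let $g$ bound the coupling gains,
and also the norm of each node's local dynamics divided by its degree. If
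$gdh$ is below a threshold, then the protocol is stable and follows the
original network closely, relative to a weighted gain of that network. The
threshold depends only on the desired accuracy and on a weighted $H_\infty$
norm $S$ of the design. For undirected graphs and a class of strictly
dissipative designs, Theorem~\ref{T2} bounds $S$ without reference to the
size, the degrees or the spectral gap of the graph, or to the coupling
strength. Theorem~\ref{T3} supplies such a design for every jointly detectable
plant and connected undirected graph.

Proposition~\ref{P1} puts these results in perspective. Sampling and holding
all neighbours at once already requires $gdh<3$ for scalar, strongly coupled
networks. There are also networks on which our protocol works with a fixed
$h$, while the protocol of~\cite{UF} requires $h=O(1/d)$ whatever its gains.
Our constants are large, so the results are scaling laws and do not replace
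the LMIs of~\cite{UF} for small networks.

Section~\ref{Form} describes the network and the protocol. Section~\ref{Main}
contains the results and their proofs, and Section~\ref{Concl} offers
concluding remarks.

\paragraph*{Notation} The symbols $'$ and $^*$ denote the transpose and the
conjugate transpose. We write $\|\cdot\|$ for the Euclidean norm and the
induced matrix norm, $\|x\|_P^2=x'Px$, and $\|\cdot\|_2$,
$\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L_2$. The
space $H^1$ consists of functions in $L_2(\R)$ with derivative in $L_2(\R)$,
and $\mathcal F$ is the unitary Fourier transform. Matrices with $N$ columns
act on $\R^{nN}$ through their Kronecker product with $I_n$. The relation
$X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$.

\section{The problem formulation}\label{Form}

\subsection{Graph theory}

Let $\mathcal G$ be a weakly connected directed graph on $\{1,\dots,N\}$,
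$N\ge2$, without self-loops. The set of nodes which supply information to node
$i$ is $\cV_i$. A \emph{link} is an unordered pair $\ell=\{i,j\}$ with
$j\in\cV_i$ or $i\in\cV_j$. It is two-way if both inclusions hold, and one-way
otherwise. The graph is undirected if all links are two-way. The \emph{degree}
$d_i$ is the number of links containing $i$, incoming or outgoing. We let
$d=\max_id_i$ and $\cD=\diag(d_i)$.

Let $\delta_i$ be the coordinate vectors of $\R^N$. Label the ends of each
link $\ell=\{i,j\}$ so that $j\in\cV_i$, and put $b_\ell=\delta_j-\delta_i$.
Put $c_\ell=\delta_i$ if $\ell$ is one-way, and $c_\ell=-b_\ell$ if it is
two-way. The Laplacians of $\mathcal G$ and of its underlying undirected graph
are
\[
\cL=-\sum_\ell c_\ell b_\ell',\qquad \cL_0=\sum_\ell b_\ell b_\ell'.
\]
Let $\cO$ be the diagonal matrix which counts the one-way links entering each
node. For an undirected graph, $\cL=\cL_0$ and $\cO=0$. The definitions and
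the Cauchy--Schwarz inequality give
\begin{gather}
\sum_\ell c_\ell c_\ell'\le\cL_0+\cO,\qquad \cL_0\le2\cD,\qquad \cO\le\cD,
\label{gr1}\\
\|\cD^{-1/2}\cL z\|^2\le\sum_i\sum_{j\in\cV_i}\|z_j-z_i\|^2\le2z'\cL_0z.
\label{gr2}
\end{gather}

Let $r$ be the power of two with $8d\le r<16d$. A \emph{Round-Robin schedule}
assigns a slot $s_\ell\in\{0,\dots,r-1\}$ to every link, so that links with a
common node have different slots. For a sampling period $h$, the cycle length
is $T=rh$, and $\ell$ is active at the instants
\[
t_{\ell,k}=kT+s_\ell h,\qquad k\text{ an integer}.
\]
Thus each node serves its links in a fixed cyclic order, at most one at a
time, and is idle in the remaining slots.

\subsection{Distributed estimation with $H_\infty$ consensus}

As in~\cite{UF}, the plant and the measurements are
\[
\dot x=Ax+B_2w,\quad x(0)=x_0\in\R^n,\qquad y_i=C_ix+D_i\xi_i.
\]
Here $\xi_i=[w'~v_i']'\in L_2[0,\infty)$ collects the plant and measurement
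disturbances. We let $B=[B_2~0]$ and $\xi=[\xi_1'\dots\xi_N']'$. The
\emph{reference network} communicates continuously:
\begin{equation}\label{ref}
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)
+K_i\sum_{j\in\cV_i}(\hat x_j-\hat x_i).
\end{equation}
Our $K_i$ stands for the product $K_iH_i$ of~\cite{UF} and may be singular.
All observers have $\hat x_i(t)=0$ for $t\le0$.

The protocol has an accuracy parameter $\eps\in(0,1)$. Put $m=\eps^{-2}$, and
let $\tau_i$ be the largest of the numbers $1,\frac12,\frac14,\dots$ such that
$d_i\tau_i\le m$. Thus
\begin{equation}\label{tau}
d_i\tau_i\le m,\qquad\text{and either }\tau_i=1\text{ or }d_i\tau_i>m/2.
\end{equation}
Define the delayed cycle average of a signal $z$ by
\[
(\Pi z)(t)=\frac1T\int_{(k-2)T}^{(k-1)T}z(s)\,ds,\qquad t\in[kT,(k+1)T),
\]
and let $\bar x_i=\Pi\hat x_i$, $\tilde x_i=\hat x_i-\bar x_i$. Let
$\mathcal P_i(t)$ be the set of pairs $(j,s)$ such that $j\in\cV_i$ and the
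link $\{i,j\}$ is active at the instant $s\in(t-\tau_iT,t]$. The
\emph{Round-Robin network} is
\begin{equation}\label{rr}
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)
+K_i\sum_{j\in\cV_i}(\bar x_j-\bar x_i)
+\frac{K_i}{\tau_i}\sum_{(j,s)\in\mathcal P_i(t)}
\bigl(\tilde x_j(s)-\tilde x_i(s)\bigr).
\end{equation}
When node $j$ is polled at an instant $s\in[kT,(k+1)T)$, it sends two vectors.
One is $\tilde x_j(s)$. The other is the average of $\hat x_j$ over
$[(k-1)T,kT]$, which the receiver stores and uses as $\bar x_j$ in the next
cycle. On a two-way link both nodes send. The gains in (\ref{rr}) do not
switch.

Let $e_i=x-\hat x_i$, and introduce the matrices
\[
\cA_0=\diag(A-L_iC_i),\quad \cK=\diag(K_i),\quad
\cB=\diag(B-L_iD_i),\quad \cA=\cA_0-\cK\cL.
\]
The error of (\ref{ref}), denoted $e^c$, satisfies
$\dot e^c=\cA e^c+\cB\xi$. The error of (\ref{rr}) satisfies
\begin{equation}\label{err}
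\dot e=\cA e+\cK\Delta e+\cB\xi,
\end{equation}
where
\begin{equation}\label{Delta}
\Delta e=\cL f+U,\qquad f=e-\Pi e,\qquad
U_i(t)=\frac1{\tau_i}\sum_{(j,s)\in\mathcal P_i(t)}\bigl(f_j(s)-f_i(s)\bigr).
\end{equation}
The operator $\Delta$ is causal and depends only on the differences $e_j-e_i$.
We may therefore set $e(t)=0$ for $t<0$.

The following performance criterion is that of~\cite{U,UF}.

\begin{definition}\label{D1}
A network of observers has consensus level $\gamma$ with weight $P=P'>0$ if
\begin{enumerate}[(i)]
\item its error dynamics with $\xi=0$ are exponentially stable, for arbitrary
initial errors and stored differences;
\item for all $x_0$ and $\xi$,
\[
J:=\frac1N\int_0^\infty\sum_i\sum_{j\in\cV_i}\|e_j-e_i\|^2dt
\le\gamma^2\Bigl(\|x_0\|_P^2+\frac1N\|\xi\|_2^2\Bigr).
\]
\end{enumerate}
\end{definition}

The problem is to choose the schedule so that (\ref{rr}) nearly retains the
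consensus level of (\ref{ref}), with $h$ as large as possible.

\section{The main results}\label{Main}

Suppose that $\cA$ is Hurwitz. Choose positive numbers $g$, $a_i$, $\beta$
such that
\begin{equation}\label{bounds}
\|K_i\|\le g,\qquad \|A-L_iC_i\|\le a_i\le gd_i,\qquad \|\cB\|\le\beta,
\end{equation}
and let $\Lambda=\diag(a_i)$, $a=\min_ia_i$. Such numbers always exist. When
the degrees are comparable, $gd$ can be taken of the order of the largest node
bandwidth $\|A-L_iC_i\|+d_i\|K_i\|$. For very uneven degrees it may be larger.
Define
\begin{gather}
G(\omega)=(\mathrm i\omega I-\cA)^{-1},\qquad
W(\omega)=\cL_0+\frac{\Lambda+|\omega|I}{g},\qquad
V(\omega)=W(\omega)+\cO,\nonumber\\
S=\sup_\omega\|W^{1/2}G\cK V^{1/2}\|,\qquad
\Gamma=\sup_\omega\,(1+|\omega|/a)^{1/2}\|W^{1/2}G\|.\label{SG}
\end{gather}
Both numbers are finite and refer to the reference network only. The first
measures its sensitivity to errors in the coupling signals. The second bounds
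its gain from disturbances to disagreement and estimation error. Letting
$\omega\to\infty$ shows that
\begin{equation}\label{Glow}
\Gamma^2\ge1/(ag).
\end{equation}
The weight $|\omega|$ represents half a time derivative, as in Kaplan's
treatment of parabolic equations~\cite{Ka}.

We first construct the schedule, then estimate $\Delta$, and then close the
loop. The construction uses the following result
\cite[Corollary~1.6]{KLS}: for any finite family of vectors $w_p$ in a
Euclidean space there are signs $\sigma_p\in\{-1,1\}$ such that
\begin{equation}\label{KLS}
\Bigl\|\sum_p\sigma_pw_pw_p'\Bigr\|
\le4\Bigl\|\sum_p\|w_p\|^2w_pw_p'\Bigr\|^{1/2}.
\end{equation}
Our first lemma is a selector statement of a known kind~\cite{Bo}, obtained by
repeated halving as in~\cite{NOU}. We include the short proof.

\begin{lemma}\label{L1}
Let $u_{\ell,s}$, $0\le s<r$, be vectors in a Euclidean space with
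$\|u_{\ell,s}\|^2\le\eta\le55^{-2}$ and
$Z=r^{-1}\sum_{\ell,s}u_{\ell,s}u_{\ell,s}'\le I$. Then one can choose an
index $s(\ell)$ for each $\ell$ so that
\[
\Bigl\|\sum_\ell u_{\ell,s(\ell)}u_{\ell,s(\ell)}'-Z\Bigr\|\le55\sqrt\eta.
\]
\end{lemma}

\begin{proof}
We repeatedly discard half of the indices of each $\ell$. When $q$ indices
remain for each $\ell$, let $Z_q$ be $q^{-1}$ times the sum of the remaining
matrices $u_{\ell,s}u_{\ell,s}'$. Thus $Z_r=Z$.

Suppose $Z_{2q}\le2I$. Group the remaining vectors of each $\ell$ into pairs
$(u_p,v_p)$, and let $w_p=[u_p'~v_p']'$. Then $\|w_p\|^2\le2\eta$ and
\[
\sum_pw_pw_p'\le2\diag\Bigl(\sum_pu_pu_p',\sum_pv_pv_p'\Bigr)\le8qI.
\]
By (\ref{KLS}), there are signs for which both diagonal blocks
$\sum\sigma_pu_pu_p'$ and $\sum\sigma_pv_pv_p'$ have norm at most
$16\sqrt{\eta q}$. Keep $u_p$ if $\sigma_p=1$, and $v_p$ otherwise. Then
\[
\|Z_q-Z_{2q}\|=\frac1{2q}\Bigl\|\sum_p\sigma_p(u_pu_p'-v_pv_p')\Bigr\|
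\le16\sqrt{\eta/q}.
\]
The sum of these bounds over $q=1,2,4,\dots$ is less than $55\sqrt\eta\le1$.
Hence $Z_q\le2I$ at every stage, and $\|Z_1-Z\|\le55\sqrt\eta$.
\end{proof}

Until the end of the proof of Theorem~\ref{T1}, the calculations use the cycle
as the unit of time, so that $T=1$. The \emph{blocks} of node $i$ are the
intervals $[\nu\tau_i,(\nu+1)\tau_i)$ with integer $\nu$. Two blocks of any
two nodes are nested or disjoint. If $\tau_i<1$, then by (\ref{tau}) a block
of node $i$ consists of $r\tau_i>4m$ whole slots.

Let $\mathcal S$ be the space of functions $f:[0,1)\to\R^N$ such that each
$f_i$ is constant on the blocks of node $i$. It carries two Euclidean norms,
\[
|f|_b^2=\int f'(\cL_0+mI)f\,dt,\qquad
|\phi|_c^2=\int\phi'(\cL_0+\cO+mI)\phi\,dt.
\]
The next lemma says that, on this space, one sample per link reproduces the
integral of the Laplacian.

\begin{lemma}\label{L2}
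Let $\eps\le1/1100$. There is a Round-Robin schedule, depending only on
$\mathcal G$ and $\eps$, whose instants $t_\ell=s_\ell/r$ have the following
properties.
\begin{enumerate}[(a)]
\item Each block of node $i$ contains at most $4d_i\tau_i$ of the instants
$t_\ell$ with $i\in\ell$.
\item For all $f,\phi\in\mathcal S$, we have
$\sum_\ell(b_\ell'f(t_\ell))^2\le2|f|_b^2$ and
$\sum_\ell(c_\ell'\phi(t_\ell))^2\le2|\phi|_c^2$.
\item For all $f,\phi\in\mathcal S$,
\[
\Bigl|\sum_\ell\bigl(c_\ell'\phi(t_\ell)\bigr)\bigl(b_\ell'f(t_\ell)\bigr)
+\int_0^1\phi'\cL f\,dt\Bigr|\le550\,\eps\,|\phi|_c|f|_b.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that point evaluations are uniformly small on every graph:
\begin{equation}\label{lev}
f_i(t)^2\le\frac4m|f|_b^2,\qquad f\in\mathcal S.
\end{equation}
If $\tau_i=1$, then $f_i$ is constant and $mf_i^2\le|f|_b^2$. Otherwise, sum
the inequality $f_i^2\le2(f_i-f_j)^2+2f_j^2$ over the $d_i$ distinct nodes $j$
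adjacent to $i$. This gives $d_if_i^2\le2f'(\cL_0+I)f$ at every time.
Integrating over the block of $i$ which contains $t$, and using
$d_i\tau_i>m/2$, proves (\ref{lev}).

For each link $\ell=\{i,j\}$ and slot $s$ we define three vectors. The vector
$u^b_{\ell,s}$ represents the functional $f\mapsto b_\ell'f(s/r)$ in an
orthonormal basis of $(\mathcal S,|\cdot|_b)$. The vector $u^c_{\ell,s}$
represents $\phi\mapsto c_\ell'\phi(s/r)$ in an orthonormal basis of
$(\mathcal S,|\cdot|_c)$. By (\ref{lev}), each has squared norm at most
$16/m$. The vector $u^n_{\ell,s}$ has one coordinate for every pair consisting
of a node and one of its blocks in $[0,1)$. Its entries are $(2m)^{-1/2}$ at
the blocks of $i$ and of $j$ which contain $s/r$, and zero elsewhere. Its
squared norm is $1/m$.

Each of the three families satisfies $r^{-1}\sum_{\ell,s}uu'\le I$. For the
first two, this follows from the definition of $\cL_0$ and from (\ref{gr1}),
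since functions in $\mathcal S$ are constant on slots. For the third, the sum
has diagonal entries $d_i\tau_i/(2m)\le1/2$ and is at most twice its diagonal
part.

Stack the three vectors into one vector $u_{\ell,s}$. Then
$\|u_{\ell,s}\|^2\le33/m$ and $Z=r^{-1}\sum u_{\ell,s}u_{\ell,s}'\le3I$.
Lemma~\ref{L1}, applied to $u_{\ell,s}/\sqrt3$ with $\eta=11\eps^2$, gives
provisional slots $s(\ell)$ such that
\[
\Bigl\|\sum_\ell u_{\ell,s(\ell)}u_{\ell,s(\ell)}'-Z\Bigr\|
\le165\sqrt{11}\,\eps\le550\eps\le\frac12.
\]
The first two diagonal blocks of this matrix give (b), and the off-diagonal
block between them gives (c). The diagonal entries of the third show that
every block of a node receives at most $2m$ links of that node. By (\ref{tau})
this implies (a) when $\tau_i<1$. When $\tau_i=1$, (a) is trivial.

It remains to separate links with a common node. The provisional slot of
$\ell=\{i,j\}$ lies in a block $I_i$ of $i$ and a block $I_j$ of $j$, say with
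$I_i\subset I_j$. Moving $\ell$ to another slot of $I_i$ does not change the
vector $u_{\ell,s}$, so it preserves (a)--(c). Assign final slots in this way,
one link at a time. The only links which can conflict with $\ell$ are those of
$i$ placed in $I_i$ and those of $j$ placed in $I_j$. There are fewer than
$\min\{4m,2d\}$ of them. The block $I_i$ has more than $4m$ slots if
$\tau_i<1$, and at least $8d$ slots if $\tau_i=1$. So a free slot always
exists.
\end{proof}

We fix this schedule. Statements (b) and (c) extend to $\R^{nN}$-valued
functions on the whole line, with all integrals taken over $\R$. To see this,
sum over cycles and over the $n$ coordinates, and use the Cauchy--Schwarz
inequality.

The term $mI$ in the norms $|\cdot|_b$, $|\cdot|_c$ is not controlled by
$W(\omega)$ at low frequencies. The averages in (\ref{rr}) compensate for
this, because $\Delta$ acts only on $e-\Pi e$. To exploit this fact we use the
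multiplier
\[
\rho(\omega)=\min\{1,a+|\omega|\}^{1/2}.
\]
For $e,\phi\in H^1$ define
\[
\|e\|_W=\|\rho W^{1/2}\mathcal Fe\|_2,\qquad
\|\phi\|_V=\|\rho^{-1}V^{1/2}\mathcal F\phi\|_2,\qquad
\osc(e)=\|\Omega^{1/2}\dot e\|_2,
\]
where $\Omega=\diag(d_i\tau_i^2)$. We write $e=e^{\rm lo}+e^{\rm hi}$ for the
decomposition into frequencies $|\omega|\le1$ and $|\omega|>1$.

\begin{lemma}\label{L3}
Let $T=1$, $\eps\le1/1100$ and $g\le\eps^4$. Then for all $e,\phi\in H^1$,
\begin{align}
\|\cD^{-1/2}\Delta e\|_2&\lesssim\|e\|_W+\osc(e),\label{D1e}\\
|\langle\phi,\Delta e\rangle|&\lesssim
\|\phi\|_V\bigl(\eps\|e\|_W+\osc(e)\bigr).\label{D2e}
\end{align}
\end{lemma}

\begin{proof}
Note that $mg\le\eps^2$. Let $f=e-\Pi e$ and $E=\|e\|_W+\osc(e)$. Let $Q$ be
the orthogonal projection in $L_2$ which replaces the $i$th component of a
signal by its means over the blocks of node $i$.

\emph{Step 1: the size of $f$ and $\phi$.} For $z\in H^1$ we have
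$\|z-\Pi z\|_2\le2\|z\|_2$. Also $\|z-\Pi z\|_2\le3\|\dot z\|_2$, because
$\|(z-\Pi z)(t)\|\le\int_{k-2}^{k+1}\|\dot z\|$ on $[k,k+1)$. Apply the first
bound to $(\cL_0+mI)^{1/2}e^{\rm hi}$ and the second to
$(\cL_0+mI)^{1/2}e^{\rm lo}$. Since $m\le1/g$,
\[
\min\{1,\omega^2\}(\cL_0+mI)\le\rho^2W,\qquad
\cL_0+\cO+mI\le\rho^{-2}V.
\]
Consequently
\begin{equation}\label{s1}
|f|_b\lesssim\|e\|_W,\qquad |\phi|_c\le\|\phi\|_V.
\end{equation}

\emph{Step 2: replacing $f$ by $Qf$.} A block $I$ of node $i$ lies within one
cycle, so $\Pi e$ is constant on it. Hence
$\|(f-Qf)_i(t)\|^2\le\tau_i\int_I\|\dot e_i\|^2$ for every $t\in I$. Together
with Lemma~\ref{L2}(a), this gives
\begin{equation}\label{s2}
\|\cD^{1/2}(f-Qf)\|_2^2+\sum_{\ell,k}\|b_\ell'(f-Qf)(t_{\ell,k})\|^2
\lesssim\osc(e)^2.
\end{equation}
By (\ref{gr1}), (\ref{s1}), (\ref{s2}) and $\|Qf\|_2\le\|f\|_2$, we have
$|Qf|_b\lesssim E$. Lemma~\ref{L2}(b) and (\ref{s2}) now yield
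\begin{equation}\label{s2b}
\sum_{\ell,k}\|b_\ell'f(t_{\ell,k})\|^2\lesssim E^2.
\end{equation}

\emph{Step 3: proof of (\ref{D1e}).} The interval $(t-\tau_i,t]$ meets at most
two blocks of node $i$. So the sum defining $U_i(t)$ has at most $8d_i\tau_i$
terms. Each term stays in the sum for a time $\tau_i$. Therefore
\[
\|U_i\|_2^2\le8d_i\sum_{\ell\ni i}\sum_k\|b_\ell'f(t_{\ell,k})\|^2,
\]
and $\|\cD^{-1/2}U\|_2\lesssim E$ by (\ref{s2b}). The term $\cL f$ in
(\ref{Delta}) is covered by (\ref{gr2}) and (\ref{s1}).

\emph{Step 4: replacing $\phi$ by $Q\phi$.} For a block $I$ of node $i$, let
$\phi_{i,I}$ be the mean of $\phi_i$ over $I$, and let $I^+$ be the union of
$I$ and the next block. By Jensen's inequality,
\[
o_{i,I}:=\int_{I^+}\|\phi_i-\phi_{i,I}\|^2dt
\le\frac1{\tau_i}\int_{|\sigma|\le2\tau_i}\int_I
\|\phi_i(s+\sigma)-\phi_i(s)\|^2ds\,d\sigma.
\]
Sum over $I$, and use Plancherel's identity together with
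$|\exp(\mathrm i\omega\sigma)-1|^2\le2|\omega\sigma|$. This gives
$\sum_Io_{i,I}\le16\tau_i\int|\omega|\,\|\mathcal F\phi_i\|^2d\omega$. Hence
\[
\sum_id_i\sum_Io_{i,I}\le16mg\|\phi\|_V^2\le16\eps^2\|\phi\|_V^2.
\]
Let $\phi^{\ell,k}$ be the vector whose $i$th component is the mean of
$\phi_i$ over $[t_{\ell,k},t_{\ell,k}+\tau_i)$. If $t_{\ell,k}\in I$, then
$\|\phi^{\ell,k}_i-\phi_{i,I}\|^2\le o_{i,I}/\tau_i$. Using
Lemma~\ref{L2}(a) again, we obtain
\begin{equation}\label{s4}
\|\cD^{1/2}(\phi-Q\phi)\|_2^2
+\sum_{\ell,k}\bigl\|c_\ell'\bigl(\phi^{\ell,k}-(Q\phi)(t_{\ell,k})\bigr)\bigr\|^2
\lesssim\eps^2\|\phi\|_V^2.
\end{equation}
As in Step 2, it follows that $|Q\phi|_c\lesssim\|\phi\|_V$.

\emph{Step 5: proof of (\ref{D2e}).} By (\ref{Delta}),
\[
\langle\phi,\Delta e\rangle
=\sum_{\ell,k}(c_\ell'\phi^{\ell,k})'\bigl(b_\ell'f(t_{\ell,k})\bigr)
-\int\sum_\ell(c_\ell'\phi)'(b_\ell'f)\,dt.
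\]
Replace $\phi^{\ell,k}$ by $(Q\phi)(t_{\ell,k})$ and $\phi$ by $Q\phi$. By the
Cauchy--Schwarz inequality, (\ref{gr1}), (\ref{s1}), (\ref{s2b}) and
(\ref{s4}), the change is $\lesssim\eps\|\phi\|_VE$. Next replace $f$ by $Qf$.
By (\ref{gr1}), (\ref{s2}) and Lemma~\ref{L2}(b), the change is
$\lesssim\|\phi\|_V\osc(e)$. By Lemma~\ref{L2}(c), the expression which
remains has modulus at most $550\eps|Q\phi|_c|Qf|_b\lesssim\eps\|\phi\|_VE$.
Adding the three bounds proves (\ref{D2e}).
\end{proof}

We can now state the main theorem, in the original units of time. Let
\[
P_0=\frac{2\sum_ia_i^2}{aN\beta^2}\,I.
\]

\begin{theorem}\label{T1}
There is an absolute constant $M\ge1100$ with the following property. Let
$\mathcal G$ be any directed graph as in Section~\ref{Form}, let
$0<\eps\le1/M$, and use the schedule of Lemma~\ref{L2}. Suppose that the
reference network (\ref{ref}) has consensus level $\gamma_c$ with weight
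$P_c$, that (\ref{bounds}) holds, and that
\begin{equation}\label{cond}
M\eps S\le1,\qquad gdh\le\eps^4/16.
\end{equation}
Then the Round-Robin network (\ref{rr}) has consensus level
\[
\gamma=\gamma_c+2M\eps S\,\Gamma\beta
\]
with weight $P_c+P_0$. Moreover, for all $x_0$ and $\xi$ the errors of the two
networks satisfy
\begin{equation}\label{close}
\bigl\|(\cL_0+\Lambda/g)^{1/2}(e-e^c)\bigr\|_2
\le\sqrt2\,M\eps S\,\Gamma\beta\,
\bigl(N\|x_0\|_{P_0}^2+\|\xi\|_2^2\bigr)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
We first consider zero initial errors and an arbitrary input
$u\in L_2[0,\infty)$ in place of $\cB\xi$, and prove that
\begin{equation}\label{goal}
\|W(0)^{1/2}(e-e^c)\|_2\le M\eps S\,\Gamma\|u\|_2.
\end{equation}
Taking $T$ as the unit of time multiplies $\cA$, $\cK$, $g$, $a_i$ and the
values of $u$ by $T$. It divides $\Gamma$ by $T$, and leaves $S$ and $W(0)$
unchanged. So (\ref{goal}) is invariant, and we may assume $T=1$. Since
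$r<16d$, condition (\ref{cond}) then gives $g\le\eps^4$.

\emph{Step 1: an a priori estimate.} Let $H^1_+$ be the subspace of functions
in $H^1$ which vanish for $t\le0$. Suppose that $e\in H^1_+$,
$\theta\in[0,1]$ and
\begin{equation}\label{hom}
\dot e=\cA e+\theta\cK\Delta e+u.
\end{equation}
Let $\mathcal Fe^c=G\mathcal Fu$ and $Y=\rho(0)\Gamma\|u\|_2$. Since
$\rho(\omega)^2\le\rho(0)^2(1+|\omega|/a)$, the definition of $\Gamma$ gives
\begin{equation}\label{ec}
\|e^c\|_W\le Y.
\end{equation}

We next estimate $\osc(e)$. By (\ref{tau}), $\Omega\le mI$ and
$\Omega\le m^2\cD^{-1}$. For $|\omega|\le1$ we have
$\rho^2W\ge(\omega^2/g)I$, so
\[
\osc(e^{\rm lo})\le\sqrt{mg}\,\|e\|_W\le\eps\|e\|_W.
\]
For the high frequencies we use equation (\ref{hom}). By (\ref{bounds}),
$\|\cD^{-1/2}\cA_0z\|^2\le gz'\Lambda z$. Together with (\ref{gr2}), this
gives $\|\cD^{-1/2}\cA z\|\lesssim g\|W(0)^{1/2}z\|$. Since $\rho=1$ for
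$|\omega|>1$, it follows from (\ref{D1e}) that
\[
\osc(e^{\rm hi})\lesssim mg\bigl(\|e\|_W+\osc(e)\bigr)+\|\Omega^{1/2}u\|_2.
\]
Since $d_i\ge a/g$ and $m^2g\le1$, we also have $\Omega\le a^{-1}I$. Hence, by
(\ref{Glow}),
\[
\|\Omega\|\le\min\{m,1/a\}\le\frac{\eps^2}{g}\min\{1,1/a\}
\le\eps^2\rho(0)^2\Gamma^2,
\]
so that $\|\Omega^{1/2}u\|_2\le\eps Y$. Now $mg\le\eps^2\le M^{-2}$. For $M$
large enough, the term $mg\osc(e)$ can be absorbed, and we obtain
\begin{equation}\label{osc}
\osc(e)\lesssim\eps(\|e\|_W+Y).
\end{equation}

Apply (\ref{D2e}) with $\mathcal F\phi=\rho^2V^{-1}\mathcal F(\Delta e)$. This
$\phi$ is real, and it belongs to $H^1$ because $V\ge g^{-1}(a+|\omega|)I$. We
get
\[
\|\rho V^{-1/2}\mathcal F(\Delta e)\|_2\lesssim\eps\|e\|_W+\osc(e).
\]
Also $\mathcal F(e-e^c)=\theta G\cK\mathcal F(\Delta e)$, and $\rho$ is a
scalar. Thus (\ref{SG}), (\ref{ec}) and (\ref{osc}) imply
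\[
\|e-e^c\|_W\le S\|\rho V^{-1/2}\mathcal F(\Delta e)\|_2
\le M_1\eps S\bigl(\|e-e^c\|_W+Y\bigr)
\]
with an absolute constant $M_1$. Take $M\ge2M_1$. Then (\ref{cond}) yields
\begin{equation}\label{apr}
\|e-e^c\|_W\le M\eps SY.
\end{equation}
Since $\rho^2W\ge\rho(0)^2W(0)$, this is (\ref{goal}) for solutions which lie
in $H^1_+$.

\emph{Step 2: the solution lies in $H^1_+$.} We use a homotopy argument, as in
the theory of integral quadratic constraints~\cite{MR}. By (\ref{D1e}), the
operators $\mathcal T_\theta e=\dot e-\cA e-\theta\cK\Delta e$ are bounded
from $H^1_+$ to $L_2[0,\infty)$. The quantity $\|e\|_W+\osc(e)$ dominates a
positive multiple of the $H^1$ norm. So (\ref{ec})--(\ref{apr}) bound
$\mathcal T_\theta$ from below, uniformly in $\theta\in[0,1]$. The operator
$\mathcal T_0$ is invertible because $\cA$ is Hurwitz. By the Neumann series,
invertibility propagates in steps of $\theta$ of a fixed size, so
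$\mathcal T_1$ is invertible.

The coupling terms in (\ref{rr}) are constant on each slot and are determined
by the past. Hence the error equation has a unique solution, which must be
$\mathcal T_1^{-1}u$. This proves (\ref{goal}).

\emph{Step 3: stability.} Let $e$ be an undisturbed solution with arbitrary
initial errors and stored differences. After three cycles the initial stored
values have been discarded, so $\dot e=\cA e+\cK\Delta e$ for $t\ge3$. Let
$\psi(t)=\min\{t,1\}$ for $t\ge0$. Then $\psi e$ solves (\ref{hom}) with
$\theta=1$, zero initial conditions, and a bounded input supported in $[0,4]$.
By Step 2, $\psi e\in H^1$. So $e(t)\to0$, and the stored differences tend to
zero as well.

The errors and the stored differences at the start of a cycle evolve under a
fixed finite-dimensional linear map. All orbits of this map tend to zero, so
they do so exponentially. This proves condition (i) of Definition~\ref{D1}.

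\emph{Step 4: the initial state.} We return to the original time units. Let
$z(t)=\exp(-at)\mathbf 1_N\otimes x_0$ for $t\ge0$, where $\mathbf 1_N$ is the
vector of ones, and let $z(t)=0$ for $t<0$. Then $\cL z=0$ and $\Delta z=0$.
Therefore $e-z$ and $e^c-z$ have zero initial values, and solve the respective
error equations with the input $u=\cB\xi+(\cA_0+aI)z$. By (\ref{bounds}),
\[
\|u\|_2\le\beta\|\xi\|_2+\Bigl(\frac2a\sum_ia_i^2\Bigr)^{1/2}\|x_0\|
\le\sqrt2\,\beta\bigl(N\|x_0\|_{P_0}^2+\|\xi\|_2^2\bigr)^{1/2}.
\]
Thus (\ref{goal}) gives (\ref{close}). Finally, $\sqrt{NJ}$ is a seminorm of
$e$, and by (\ref{gr2}) it is at most $\sqrt2\|\cL_0^{1/2}e\|_2$. Condition
(ii) follows from (\ref{close}) and the triangle inequality.
\end{proof}

Step 4 also shows that the reference network itself has level $2\Gamma\beta$
with weight $P_0$. The loss in Theorem~\ref{T1} is the fraction $M\eps S$ of
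this level.

\begin{remark}\label{R1}
Let $\mu=\sup_\omega\|G(\omega)\|$. On any directed graph,
(\ref{gr1}), (\ref{gr2}) and (\ref{bounds}) give $gV\le(4gd+|\omega|)I$ and
$\|\cA\|\le3gd$. Since $|\omega|\|G\|\le1+\|\cA\|\mu$, we have
\[
S\le1+7gd\mu,\qquad \Gamma\le(1+7gd\mu)/\sqrt{ga}.
\]
Hence a family of directed networks in which $gd$ and $\mu$ are bounded admits
one common sampling period, however large its degrees and its number of nodes.
\end{remark}

Poorly connected graphs call for strong coupling, and then $gd\mu$ is large.
The next theorem removes this dependence on undirected graphs. It concerns
coupling gains proportional to the inverse of a local storage matrix, as in
the Kalman-consensus filter~\cite{OS}.

\begin{theorem}\label{T2}
Let $\mathcal G$ be undirected and let (\ref{bounds}) hold. Suppose that
$K_i=gX_i^{-1}$, where the symmetric matrix $X=\diag(X_i)$ and the constants
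$\chi\ge1$, $0<\alpha\le1$ satisfy
\begin{equation}\label{diss}
I\le X\le\chi I,\qquad X\cA+\cA'X\le-2\alpha(g\cL+\Lambda).
\end{equation}
Then
\[
S\le\frac{3\chi}{\alpha},\qquad
2\Gamma\beta\le\gamma_*:=\frac{6\chi^2\beta}{\alpha\sqrt{ga}}.
\]
Let the reference network have consensus level $\gamma_c$ with weight $P_c$.
Given $0<\eta\le1$, use the schedule of Lemma~\ref{L2} with
$\eps=\eta\alpha/(3M\chi)$. Then for every
\[
h\le\frac1{16}\Bigl(\frac{\eta\alpha}{3M\chi}\Bigr)^4\frac1{gd},
\]
the Round-Robin network has consensus level $\gamma_c+\eta\gamma_*$ with
weight $P_c+P_0$.
\end{theorem}

\begin{proof}
By (\ref{diss}), $\cA$ is Hurwitz. Let $z=G(\omega)v$. Since $X\cK=gI$,
\[
z^*Xv=\mathrm i\omega z^*Xz-z^*X\cA_0z+gz^*\cL z.
\]
The real part and (\ref{diss}) give $\alpha z^*(g\cL+\Lambda)z\le|z^*Xv|$.
Since $\cL$ is symmetric, the imaginary part gives
$|\omega|\|z\|^2\le|z^*Xv|+\chi z^*\Lambda z$. Together,
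\[
gz^*Wz\le\Bigl(\frac1\alpha+1+\frac\chi\alpha\Bigr)|z^*Xv|
\le\frac{3\chi}\alpha|z^*Xv|.
\]
Here $V=W$. If $v=\cK W^{1/2}y$, then $|z^*Xv|\le g\|W^{1/2}z\|\|y\|$, which
gives the bound on $S$. For general $v$ we have
$|z^*Xv|\le\chi\sqrt{g/(a+|\omega|)}\,\|W^{1/2}z\|\|v\|$, which gives the
bound on $\Gamma$. Now $M\eps S\le\eta$, and Theorem~\ref{T1} applies.
\end{proof}

We now pass from analysis to synthesis. The reference gains below come from a
standard strong coupling argument; compare~\cite{KSC}.

\begin{theorem}\label{T3}
Let $\mathcal G$ be undirected and connected, and let $\lambda_2$ be the least
positive eigenvalue of $\cL$. Let $R=\frac1N\sum_iC_i'C_i$, and suppose that
$(A,R)$ is detectable. Then there are constant gains $L_i$, $K_i$, a parameter
$\eps$ and a schedule such that, for every
\[
h\le\kappa_1\lambda_2/d,
\]
the network (\ref{rr}) has consensus level $\kappa_2\beta\sqrt{\lambda_2}$
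with weight $2P_0$. Also $\|e\|_2\le\kappa_2\beta\|\xi\|_2$ when $x_0=0$. The
constants $\kappa_1,\kappa_2>0$ depend only on $A$, $R$ and $\max_i\|C_i\|$.
The gains $L_i$, and hence the bound $\beta$, do not depend on the graph.
\end{theorem}

\begin{proof}
By detectability and Finsler's lemma, there are a symmetric matrix $X_0$ and
positive numbers $\theta,\nu,\chi$, depending only on $A$ and $R$, such that
\[
I\le X_0\le\chi I,\qquad X_0A+A'X_0-2\theta R\le-2\nu I.
\]
Put
\[
L_i=\theta X_0^{-1}C_i',\quad
a_i=a=\|A\|+\theta\max_j\|C_j\|^2,\quad
g=\frac{7\chi^2a^2}{\nu\lambda_2},\quad K_i=gX_0^{-1}.
\]
The symmetric parts of the matrices $X_0(A-L_iC_i)$ have norm at most
$\chi a$, and their average is at most $-\nu I$. In particular,
$\nu\le\chi a$. Testing $\cL$ on $\delta_i$ shows that $\lambda_2\le2d_i$. So
$gd_i\ge7a/2$, and (\ref{bounds}) holds.

Let $X=I_N\otimes X_0$. Write $z=z_\parallel+z_\perp$, where $z_\parallel$ is
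the projection of $z$ onto the vectors with $N$ equal components. Then
\begin{align*}
z'X\cA_0z&\le-\nu\|z_\parallel\|^2+2\chi a\|z_\parallel\|\|z_\perp\|
+\chi a\|z_\perp\|^2\\
&\le-\frac\nu2\|z\|^2
+\Bigl(\frac{2\chi^2a^2}\nu+\chi a+\frac\nu2\Bigr)\|z_\perp\|^2
\le-\frac\nu2\|z\|^2+\frac g2z'\cL z.
\end{align*}
Since $X\cA=X\cA_0-g\cL$, condition (\ref{diss}) holds with
$\alpha=\nu/(2\chi a)$. Apply Theorem~\ref{T2} with $\eta=1$,
$\gamma_c=\gamma_*$ and $P_c=P_0$. Substituting the value of $g$ gives the
stated period and level. If $x_0=0$, then (\ref{SG}) and (\ref{goal}) give
\[
\|e\|_2\le2\sqrt{g/a}\,\Gamma\beta\|\xi\|_2
\le\frac{6\chi^2\beta}{\alpha a}\|\xi\|_2.\qedhere
\]
\end{proof}

In particular, for fixed $A$, $R$ and $\max_i\|C_i\|$, one sampling period
serves all undirected graphs on which $\lambda_2/d$ is bounded below. We
finish by comparing the order $1/(gd)$ with the limits of two other
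protocols.

\begin{proposition}\label{P1}
Let $n=1$.
\begin{enumerate}[(a)]
\item Let $\mathcal G$ be undirected, $K_i=g$, and
$gd\ge2\max_i|A-L_iC_i|$. Suppose that all differences $\hat x_j-\hat x_i$ in
(\ref{ref}) are sampled simultaneously every $h$ units of time and held in
between. Then exponential stability requires $gdh<3$.
\item Let $A=1$ and $p\ge2$. Take $p$ sensing nodes with $C_i=1$ and
$\cV_i=\emptyset$, and $p$ further nodes with $C_i=0$, each of which receives
information from exactly the sensing nodes. The protocol of~\cite{UF} with
sampling period $h$ is exponentially stable only if
\[
h<\ln\frac{p+1}{p-1},
\]
whatever the gains and the polling order. With suitable gains and $\eps$, the
protocol (\ref{rr}) is exponentially stable for all $h\le h_0$, where $h_0>0$
does not depend on $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $A_i=A-L_iC_i$ and $\Phi=\diag(\int_0^h\exp(A_is)ds)$. The transition
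matrix over one period is $\exp(h\cA_0)-g\Phi\cL$. It is similar to the
symmetric matrix $\exp(h\cA_0)-g\Phi^{1/2}\cL\Phi^{1/2}$. Stability forces the
diagonal entries of the latter to exceed $-1$. At a node of degree $d$ this
reads $gd\tanh(hA_i/2)/A_i<1$, where the quotient is $h/2$ if $A_i=0$. The
quotient is even in $A_i$ and decreases with $|A_i|$. Hence
$\tanh(gdh/4)<1/2$, which implies $gdh<3$.

(b) The errors of the sensing nodes stay at zero if they start at zero. Under
the protocol of~\cite{UF}, the error of any other node then satisfies
\[
\dot e_i=e_i-K_i\sum_{\nu=0}^{p-1}e_i((k-\nu)h),\qquad t\in[kh,(k+1)h).
\]
With $\lambda=\exp h$, the sampled equation has the characteristic polynomial
\[
q(z)=z^p-\lambda z^{p-1}+K_i(\lambda-1)(1+z+\dots+z^{p-1}).
\]
If its roots $z_\nu$ lie in the open unit disc, then $q(1)>0$ and
$\frac{dq}{dz}(1)/q(1)=\sum_\nu\mathrm{Re}\,(1-z_\nu)^{-1}>p/2$. Therefore
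\[
0<\frac{dq}{dz}(1)-\frac{p-1}2q(1)=\frac{p+1}2-\frac{p-1}2\lambda,
\]
which is the first claim.

For the second, take $L_i=2$, $K_i=0$ at the sensing nodes and $K_i=2/p$ at
the others. Then (\ref{bounds}) holds with $g=2/p$ and $a_i=1$, and $gd=2$.
The matrix $\cA+I$ has norm $2$ and square zero, so $\mu\le3$.
Remark~\ref{R1} gives $S\le43$. Theorem~\ref{T1} applies with $\eps=1/(43M)$
and $h_0=\eps^4/32$.
\end{proof}

\begin{remark}
The polling order cannot be left arbitrary. Consider the complete graph with
$N$ even, in which only nodes $1,\dots,N/2$ take measurements. With the
ascending neighbour lists of~\cite{UF}, the other nodes poll only each other
at $N/2-1$ consecutive instants. They receive no new information about the
plant for a time $Nh/2$, however the samples are processed.
\end{remark}

\begin{remark}
The only non-constructive step above is the choice of signs in (\ref{KLS}),
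which is made $\log_2r$ times. For rational data, Ezeunala and
Jiang~\cite{EJ} find such signs in deterministic polynomial time, with $13$ in
place of $4$. That replacement affects only our absolute constants.
\end{remark}

\section{Conclusions}\label{Concl}

With a suitable polling order and two vectors per message, Round-Robin
observers with constant gains can reproduce a stable continuously
communicating network on any directed graph. The graph enters the admissible
value of $gdh$ only through the sensitivity $S$. For the dissipative designs
of Theorem~\ref{T2} on undirected graphs, with $\chi/\alpha$ bounded, one
neighbour per slot suffices at a sampling period of order $1/(gd)$. This is
the order which Proposition~\ref{P1} shows to be necessary when all neighbours
are sampled and held at once.

We have not optimized the constant $M$ or the power $\eps^4$. It also remains
open whether, on graphs with one-way links, the admissible value of $gdh$ can
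be made independent of the coupling strength.

\end{document}
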